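# Double descent survives optimal early stopping in multi-output linear networks with small orthogonal initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

The test error of linear regression peaks when the number of samples $P$ equals the input dimension $N$, and early stopping removes the peak. We ask whether it still does so when the linear map is learned by a network with $D\ge2$ layers. We study gradient flow on data from a noisy Gaussian teacher, with the first layer initialized at zero and the others orthogonal with gain $\delta$.

The answer depends on the number of outputs. With one output, early stopping attains at most $4/3$ times the Bayes estimation error, for every depth, gain and set of training inputs. For two or more outputs of distinct signal strengths, we take Gaussian inputs and the high-dimensional limit at fixed width. We derive a formula for the optimally stopped error as $\delta\to0$. At low noise it has a peak at $P=N$, where even an oracle stopping time learns only one output. At $P=N$ and noise level $\sigma\le1$, the optimally stopped error has order $\min\{1,\sigma+\sigma^2\sqrt T\}$, uniformly in $D$ and $\delta\le1/2$. Here $T\asymp\log(1/\delta)$ for two layers and $T\asymp\delta^{2-D}/\sqrt D$ for more. A shallow network attains order $\sigma$.

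## 1. Introduction

A linear model trained to convergence on noisy data generalizes worst when $\alpha=P/N$ equals one. Advani and Saxe (2017) traced this peak, now called double descent (Belkin et al., 2019), to small eigenvalues of the input correlations. They proposed a remedy with two parts: start from small weights, and stop early.

For shallow networks the remedy is now well understood. Under an isotropic prior, optimally stopped gradient flow is within a factor $1.2147$ of optimal ridge regression for any inputs (Ali, Kolter, and Tibshirani, 2019; see also Wu et al., 2025). Optimal ridge regression itself has no peak on isotropic data (Nakkiran et al., 2021). In experiments with deep networks, early stopping often removes the peak too (Nakkiran et al., 2019). Advani and Saxe suggested, from a reduction of the dynamics, that deep linear networks with one output should behave much like shallow ones. They left several outputs open.

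We ask whether the two parts of the remedy remain compatible in a deep network. Small weights make such a network learn in stages (Saxe, McClelland, and Ganguli, 2014; Gidel, Bach, and Lacoste-Julien, 2019), and a single stopping time has to serve all of the stages.

In Section 2 we treat one output, starting from a zero first layer and orthogonal upper layers. For an isotropic Gaussian teacher, depth never improves on shallow early stopping, but the error stays within $4/3$ of the Bayes error. Previous analyses of scalar-output networks address the converged error (Chatterji and Long, 2023), mean-field dynamics (Bordelon and Pehlevan, 2025), the effect of one step (Bhandarkar and Hanin, 2026), and noiseless power-law tasks (Watanabe, Karakida, and Teramae, 2026). We use the same integral representation as the last of these, and show that its kernel is monotone for every spectrum.

In Section 3 we turn to several outputs, where the two parts conflict. A strong output overtrains while a weaker one is still on its initial plateau. We compute the resulting error in the high-dimensional, small-gain limit. At $\alpha=1$ we also determine, up to constants, how it depends on depth, gain and noise.

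The closest idea is due to Heckel and Yilmaz (2021). They explained double descent in *training time* by bias-variance tradeoffs whose minima are out of step; see also Olmin and Lindsten (2024). Here we minimize over training time and find a peak in *sample size*, with an unbounded loss relative to a shallow network. The multi-output theories of Lampinen and Ganguli (2019) and Martin, Bach, and Biroli (2026) use whitened training inputs, which lack the small eigenvalues responsible for this effect.

## 2. Early stopping in deep linear networks with one output

We first describe the model for $K$ outputs. Row $k$ of the teacher $\bar W\in\mathbb R^{K\times N}$ has independent $\mathcal N(0,\sigma_k^2/N)$ entries. Inputs $X\in\mathbb R^{N\times P}$ receive labels $Y$ equal to $\bar WX$ plus independent $\mathcal N(0,\sigma^2)$ noise. All variances are positive.

The student $W=W_D\cdots W_1$ has $D\ge2$ layers and hidden width $H\ge K$. With $A=XX^T/N$ and $B=YX^T/N$, gradient flow on the squared error is

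$$\dot W_l=(W_D\cdots W_{l+1})^T(B-WA)(W_{l-1}\cdots W_1)^T.\tag{1}$$

Until Section 3.5 we start from

$$W_1(0)=0,\qquad W_l(0)=\delta O_l,\quad O_lO_l^T=I\quad(l\ge2),\tag{2}$$

with $\delta>0$. The initial weights then leave no residue in input directions that the data do not span. We measure the estimation error $E(t)=\|W(t)-\bar W\|_F^2$, which is the test error on isotropic inputs minus the noise floor.

In this section $K=1$, and $X$ is any fixed nonzero matrix.

### 2.1 The network as a spectral filter

Rotating the hidden layers makes $O_l=I$ for $1<l<D$ and $O_D=(1,0,\dots,0)$. Only the first row $z$ of $W_1$ and the common top-left entry $d$ of the other layers then move. They obey $\dot z=u(B-uzA)$ and $d^2-\|z\|^2=\delta^2$, where $u=d^{D-1}$. Up to normalization, this is the reduction of Advani and Saxe.

Write $z=Bf(t,A)$ and $W=Bg(t,A)$. Let $\mu$ put mass $b_i^2$ at each eigenvalue $\lambda_i$ of $A$, where $b_i$ is the corresponding coordinate of $B$. With norms taken in $L^2(\mu)$, we have $f(0,\cdot)=0$ and

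$$\partial_tf=u(1-\lambda g),\qquad g=uf,\qquad r=\|f\|,\qquad u=U(r):=(\delta^2+r^2)^{(D-1)/2}.\tag{3}$$

We study (3) for any nonzero measure $\mu$ on an interval $(0,\Lambda]$ with $\int d\mu/\lambda<\infty$. The solution exists for all time, since

$$r\dot r=q:=\int g(1-\lambda g)\,d\mu\le\frac14\int\frac{d\mu}{\lambda}.\tag{4}$$

Put $\theta(t)=\int_0^tu^2\,dt'$. Variation of constants gives, for every $\lambda\ge0$,

$$g(t,\lambda)=\int_0^{\theta(t)}\kappa(\xi)e^{-\lambda\xi}d\xi,\qquad \kappa\big(\theta(t)-\theta(t')\big)=\frac{u(t)}{u(t')}.\tag{5}$$

In particular, for $t>0$ the filter $g$ is positive and decreasing in $\lambda$. We will compare it with the filters of a shallow network at time $\tau$ and of ridge regression,

$$S_\tau(\lambda)=\frac{1-e^{-\lambda\tau}}{\lambda},\qquad R_\gamma(\lambda)=\frac1{\lambda+\gamma}.$$

These are the Laplace transforms of $1_{[0,\tau]}$ and $e^{-\gamma\xi}$.

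**The scalar $u$ always increases.** We show that $q>0$ for all $t>0$. This holds for small $t$, so suppose $q$ first vanishes at $t_0$. At that time $\kappa$ is strictly increasing, and integration by parts shows that $h=1-\lambda g$ satisfies

$$e^{\lambda\theta}h(\lambda)=\kappa(\theta)-\int_0^\theta\kappa'(\xi)e^{\lambda(\theta-\xi)}d\xi .$$

The right side decreases from $1$ to $-\infty$. Hence $h$ has the sign of $\lambda_0-\lambda$ for some $\lambda_0$.

At $t_0$ we have $\dot u=0$, so $\partial_tg=u^2h$. Using $\int gh\,d\mu=0$, we obtain

$$\dot q=u^2\int(h^2-\lambda gh)\,d\mu=u^2\int\big(h^2+(\lambda_0-\lambda)gh\big)\,d\mu\ge u^2\|h\|^2.$$

Here $\|h\|>0$, because a locally Lipschitz flow cannot reach an equilibrium in finite time. But $\dot q>0$ is impossible at a first zero.

It follows that

$$q\ge0,\qquad\kappa\ge1,\qquad g\ge S_\theta .\tag{6}$$

The excess training error $\ell=\int h^2\,d\mu/\lambda$ therefore satisfies

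$$\ell=\int\frac h\lambda\,d\mu-q\le\int\frac{e^{-\lambda\theta}}{\lambda}\,d\mu.\tag{7}$$

### 2.2 Deep vs shallow early stopping

For $\gamma=\sigma^2/\sigma_1^2$, the ridge solution $BR_\gamma(A)$ is the posterior mean of the teacher. At any stopping time determined by the training data,

$$\mathbb E[E\mid Y]=E^{\rm Bayes}+\|g-R_\gamma\|^2,\qquad E^{\rm Bayes}=\frac{\sigma^2}N\sum_i\frac1{\lambda_i+\gamma}.\tag{8}$$

**Result 1.** *Let $K=1$ and use initialization (2), with any depth, gain and nonzero input matrix.*

*(a) Every stopping rule based on the training data is matched or beaten, in mean error, by a stopping rule for the shallow network started at zero.*

*(b) Stopping when $\gamma g(t,3\gamma)$ first reaches $3/10$ gives $\mathbb E[E]\le\frac43E^{\rm Bayes}$.*

Both parts use the rule of signs for Laplace transforms (Karlin, 1968). Suppose a nonzero kernel is nonnegative up to $\xi_0$ and nonpositive afterwards. Then $e^{\lambda\xi_0}$ times its transform is strictly increasing, so the transform has at most one zero and crosses upward there. Since $\kappa\ge1$, this applies to $g-R_\gamma$, $g-S_\tau$ and $S_\tau-R_\gamma$ for all $t,\tau,\gamma>0$.

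For (a), fix $t>0$. If $g-R_\gamma$ vanishes at some $\lambda_0\ge0$, take $\tau=\lambda_0^{-1}\log(1+\lambda_0/\gamma)$, read as $1/\gamma$ when $\lambda_0=0$. This is the single-mode stopping time of Advani and Saxe, and it makes all three filters agree at $\lambda_0$. Both $g-S_\tau$ and $S_\tau-R_\gamma$ then have the sign of $\lambda-\lambda_0$.

If there is no zero, then $g>R_\gamma$ everywhere, since (6) gives this for large $\lambda$. Taking $\tau=1/\gamma$ makes both differences nonnegative at zero, and hence everywhere. In either case $S_\tau$ lies between $R_\gamma$ and $g$ at every eigenvalue, and (8) proves (a).

For (b), the stopping time is finite because $g\ge S_\theta$ and $\theta\to\infty$. The difficulty is that $\lambda g$ can exceed one at large eigenvalues. The inequality $q\ge0$ bounds this overshoot by the undershoot at small eigenvalues, much as orthogonality does for conjugate gradients (Nemirovskii, 1986). Appendix A uses this to show, for all $t,\gamma>0$, that

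$$\gamma g(t,3\gamma)=\frac3{10}\quad\Longrightarrow\quad\|g-R_\gamma\|^2\le\frac13\int\frac{\gamma\,d\mu}{\lambda(\lambda+\gamma)^2}.\tag{9}$$

For $\gamma=\sigma^2/\sigma_1^2$ we have $\mathbb E\,b_i^2=\sigma_1^2\lambda_i(\lambda_i+\gamma)/N$. The right side of (9) thus has mean at most $E^{\rm Bayes}/3$, which proves (b).

## 3. Early stopping in deep linear networks with several outputs

Now let $K\ge2$ and $\sigma_1>\dots>\sigma_K$, and let $X$ have independent standard Gaussian entries. We always take $N\to\infty$ first, with $P/N\to\alpha\in(0,\infty)$ and all other parameters fixed.

### 3.1 Decoupling in the high-dimensional limit

The spectrum of $A$ converges to the law $\rho$ of Marchenko and Pastur (1967). It has an atom $(1-\alpha)_+$ at zero and density $\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}/(2\pi\lambda)$ between $\lambda_\pm=(1\pm\sqrt\alpha)^2$. The extreme nonzero eigenvalues converge to $\lambda_\pm$ (Bai and Yin, 1993). We set $\Lambda=\lambda_+$.

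Although $A$ and $B^TB$ do not commute, different rows of $B$ stay asymptotically orthogonal after filtering by any continuous function of $A$. Output $k$ consequently follows its own solution $g_k$ of (3), with

$$d\mu_k=\lambda(\sigma_k^2\lambda+\sigma^2)\,d\rho,\qquad s_k^2:=\int d\mu_k=\alpha\big((1+\alpha)\sigma_k^2+\sigma^2\big).\tag{10}$$

The error of a filter $g$ on this output is

$$\mathcal E_k[g]=\int\big[\sigma_k^2(1-\lambda g)^2+\sigma^2\lambda g^2\big]d\rho=\mathcal E_k^{\rm Bayes}+\|g-R_{\gamma_k}\|^2,\tag{11}$$

where $\gamma_k=\sigma^2/\sigma_k^2$ and $\mathcal E_k^{\rm Bayes}=\sigma^2\int d\rho/(\lambda+\gamma_k)$. Thus $\sqrt{\mathcal E_k}$ is 1-Lipschitz on $L^2(\mu_k)$ and equals $\sigma_k$ at $g=0$.

Write $\mathcal E_k(t)=\mathcal E_k[g_k(t)]$. Appendix B proves that, in probability,

$$\inf_{t\ge0}E(t)\ \longrightarrow\ E^*:=\inf_{t\ge0}\sum_k\mathcal E_k(t).\tag{12}$$

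The left side allows an oracle that knows the teacher. If each output could be stopped separately, it would attain $\mathcal E_k^*=\inf_t\mathcal E_k(t)$. By (9), this lies between $\mathcal E_k^{\rm Bayes}$ and $\frac43\mathcal E_k^{\rm Bayes}$.

### 3.2 Length of the initial plateau

Depth and gain enter our bounds through the single number

$$T=\int_0^1\frac{dr}{U(r)}=\delta^{2-D}\int_0^{1/\delta}\frac{dx}{(1+x^2)^{(D-1)/2}}.\tag{13}$$

Uniformly for $\delta\le1/2$, we have $T\asymp\log(1/\delta)$ if $D=2$ and $T\asymp\delta^{2-D}/\sqrt D$ if $D\ge3$.

Consider one output and drop its index. Equation (5) gives $g(\Lambda)\ge e^{-\Lambda\theta}g(0)$, so

$$se^{-\Lambda\theta}\le\frac{\int g\,d\mu}{\|g\|}\le s.$$

By (6), $\|g\|\ge sS_\theta(\Lambda)$, which rearranges to $se^{-\Lambda\theta}\ge s-\Lambda\|g\|$. Since $\dot r=uq/\|g\|$, we find

$$s-2\Lambda\|g\|\le\dot r/U(r)\le s.\tag{14}$$

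Fix $a\in(0,1]$ with $2\Lambda a<s$, and let $r_a\le1$ solve $rU(r)=a$. Beyond $r_a$ we have $U\ge a$, so $T-1/a\le\int_0^{r_a}dr/U\le T$. Integrating (14) up to $r_a$, and using $u\ge a$ afterwards, gives

$$\|g(t)\|\le a\ \text{ for }\ t\le\frac{T-1/a}{s},\qquad\quad\theta(t)\ge a^2\Big(t-\frac T{s-2\Lambda a}\Big).\tag{15}$$

Put $t_k=T/s_k$. Since $a$ can be arbitrarily small, (15) and (7) imply that for fixed $0<c<1<c'$,

$$\sup_{t\le ct_k}\|g_k(t)\|\to0,\qquad\sup_{t\ge c't_k}\ell_k(t)\to0\qquad(T\to\infty).\tag{16}$$

### 3.3 The overtraining peak under optimal stopping

We have $\ell_k=\int\lambda(g_k-1/\lambda)^2d\mu_k$. Hence $\ell_k\to0$ forces $g_k\to1/\lambda$ in $L^2(\mu_k)$ on every interval bounded away from zero. For $\alpha\ne1$, such an interval contains the support of $\mu_k$, and $\mathcal E_k$ tends to the familiar least-squares error

$$\mathcal E_k^{\rm late}=\sigma_k^2-\min(\alpha,1)\Big(\sigma_k^2-\frac{\sigma^2}{|1-\alpha|}\Big).\tag{17}$$

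For $\alpha=1$ we have $1/\lambda\notin L^2(\mu_k)$, so $\mathcal E_k$ tends to $\mathcal E_k^{\rm late}=\infty$.

**Result 2.** *Fix $\alpha$, $\sigma>0$ and $\sigma_1>\dots>\sigma_K>0$, and use initialization (2). Along any sequence of depths and gains with $T\to\infty$,*

$$E^*=\min_{1\le k\le K}\Big[\sum_{j<k}\mathcal E_j^{\rm late}+\mathcal E_k^*+\sum_{j>k}\sigma_j^2\Big]+o(1).\tag{18}$$

*In particular,*

$$\Phi(\alpha)-\sigma_1^2-o(1)\le E^*\le\Phi(\alpha)+o(1),\qquad\Phi(\alpha)=\sum_k\min\{\sigma_k^2,\mathcal E_k^{\rm late}\}.\tag{19}$$

This covers both $\delta\to0$ at fixed depth and $D\to\infty$ at fixed $\delta<1$.

To prove it, cut the time axis into $K$ windows at the midpoints $(t_k+t_{k+1})/2$. By (16), $\mathcal E_j(t)$ tends uniformly to $\sigma_j^2$ up to the start of window $j$, and to $\mathcal E_j^{\rm late}$ from its end onward. The infimum of $\mathcal E_k$ over window $k$ is therefore $\mathcal E_k^*+o(1)$. Within that window, the other outputs contribute the two sums in (18). Minimizing over windows proves (18).

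Each bracket in (18) is at least $\Phi-\sigma_1^2$. For the upper bound, (17) shows that the indices with $\mathcal E_j^{\rm late}<\sigma_j^2$ form an initial segment. Take $k$ to be its last element, or $k=1$ if it is empty. This proves (19).

**More data can hurt, even with an oracle stopping time.** At $\alpha=1$ only the first bracket is finite, so

$$E^*=\mathcal E_1^*+\sigma_2^2+\dots+\sigma_K^2+o(1).$$

All outputs but one are lost, at every positive noise level. In contrast, for $\sigma<1$ we have $\Phi(1\pm\sigma)\le\sigma(K+\sum_k\sigma_k^2)$. At low noise, the network therefore learns the teacher almost perfectly from slightly fewer samples or slightly more. It also learns each output almost perfectly at $\alpha=1$ when trained on that output alone.

### 3.4 Height of the peak vs depth, gain and noise

We next determine how long the plateau must be for this failure to appear.

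**Result 3.** *Let $\alpha=1$, $K\ge2$ and $\sigma_1>\dots>\sigma_K>0$, and use initialization (2). For all $D\ge2$, $0<\delta\le1/2$ and $0<\sigma\le1$,*

$$E^*\asymp\min\{1,\ \sigma+\sigma^2\sqrt T\},\tag{20}$$

*with constants depending only on $\sigma_1,\dots,\sigma_K$.*

Below, $c$ and $C$ denote such constants. We have $\Lambda=4$, and the $s_k$ are bounded and separated from zero and from each other. The density of $\rho$ is at most $1/(\pi\sqrt\lambda)$, and is comparable to $\lambda^{-1/2}$ on $(0,2]$.

*Lower bound.* First, $E^*\ge\mathcal E_1^{\rm Bayes}\ge c\sigma$, which suffices when $T\le C$. For larger $T$, choose a small constant $a\le\sigma_2/2$ with $1/s_2-1/(s_1-8a)\ge c$.

Up to time $(T-1/a)/s_2$, equation (15) gives $\mathcal E_2\ge\sigma_2^2/4$. After that time it gives $\theta_1\ge cT\ge1$, so by (6) and (11),

$$\mathcal E_1\ge\sigma^2\int_{1/\theta_1}^{2/\theta_1}\frac{(1-e^{-\lambda\theta_1})^2}{\lambda}\,d\rho\ge c\sigma^2\sqrt{\theta_1}\ge c\sigma^2\sqrt T.$$

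*Upper bound.* Stopping at zero gives $E^*\le C$, so assume $\sigma^2\sqrt T\le1$. Take $t=C(T+\sigma^{-2})$, with $C$ large enough that (15) gives $\theta_k\ge ct$ for every $k$.

Fix $k$. By (6) and continuity there is a $\gamma>0$ with $3\gamma g_k(t,3\gamma)=9/10$. The bounds $S_{\theta_k}\le g_k\le u_k^2t$ then give

$$\gamma\le1/\theta_k,\qquad 1/\gamma\le\tfrac{10}3u_k^2t.$$

Both $\mathcal E_k[R_\gamma]$ and the integral in (9) are at most $(\sigma_k^2\gamma+\sigma^2)\int d\rho/(\lambda+\gamma)$. The last integral is at most $\gamma^{-1/2}$. Since $\sqrt{\mathcal E_k}$ is 1-Lipschitz,

$$\mathcal E_k(t)\le\frac{3(\sigma_k^2\gamma+\sigma^2)}{\sqrt\gamma}\le C\big(t^{-1/2}+\sigma^2u_k\sqrt t\big).$$

If $r_k\le1/2$ then $u_k\le1$, and otherwise $u_k=\|g_k\|/r_k\le2\|g_k\|$. Also, (11) gives $\|g_k\|\le\sigma_k+\sqrt{\mathcal E_k}$. Writing $p=\sigma+\sigma^2\sqrt T\le2$, we conclude that $\mathcal E_k\le Cp(1+\sqrt{\mathcal E_k})$. Hence $\mathcal E_k\le Cp$, and summing over $k$ proves (20).

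For comparison, substituting $S_\tau$ with $\tau=\sigma^{-2}$ into (11) shows that a shallow network attains the Bayes order $\sigma$ on all outputs at once. The deep network does so exactly when $T\lesssim\sigma^{-2}$, and it has error of order one when $T\gtrsim\sigma^{-4}$. At gain $\delta=1/2$, these thresholds correspond to depths of about $\log_2\mathrm{SNR}$ and $2\log_2\mathrm{SNR}$, where $\mathrm{SNR}\asymp\sigma^{-2}$.

### 3.5 Other teachers and initializations

**Equal signal strengths.** Let all $\sigma_k$ be equal, and fix $D\ge3$. Replace $O_D$ in (2) by a matrix with distinct singular values $\eta_1>\dots>\eta_K>0$, chosen independently of the data. A Gaussian readout is an example. Then (18) and (19) hold as $\delta\to0$.

Indeed, rotating the outputs preserves the law of the data, so we may take the readout to be diagonal. Output $k$ then follows (3) with

$$U_k(r)=(\delta^2\eta_k^2+r^2)^{1/2}(\delta^2+r^2)^{(D-2)/2}.$$

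The derivation of (16) used only that $U$ is a positive, smooth, increasing function of $r^2$ with $U(1)\ge1$. It therefore holds with $t_k=T_k/s_k$, where

$$T_k=\int_0^1\frac{dr}{U_k}\sim\delta^{2-D}\int_0^\infty\frac{dx}{(\eta_k^2+x^2)^{1/2}(1+x^2)^{(D-2)/2}}.$$

The ratios $t_{k+1}/t_k$ have limits above one, so the window argument applies unchanged.

For example, take ten outputs and $\sigma_k^2/\sigma^2=5$, and measure error as a fraction of its initial value. As $\delta\to0$, (19) puts the optimally stopped error at most $0.70$ at $\alpha=1/2$ and at least $0.90$ at $\alpha=1$. The Bayes error at $\alpha=1$ is about $0.36$, so the optimally stopped shallow network is below $0.44$.

**A nonzero first layer.** Return to distinct strengths and fix $D\ge2$. Suppose every layer, including the first, starts at $\delta O_l$, with orthonormal rows chosen independently of the data. Appendix C shows that for each $\eta>0$ and all sufficiently small $\delta$,

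$$\Phi(\alpha)-\sigma_1^2-\eta\le\inf_tE(t)\le\Phi(\alpha)+\eta$$

with probability tending to one. The peak thus also occurs under standard orthogonal initialization.

## 4. Discussion

With one output, the initial plateau delays learning but costs at most a factor $4/3$ in accuracy. With several outputs, one output's plateau is time during which another overtrains. Away from $\alpha=1$, the spectral gap limits the damage. At $\alpha=1$ there is no gap, and the damage grows as $\sigma^2\sqrt T$ until it is better not to wait for the second output. Advani and Saxe raised the possibility that small weights trade training speed for generalization. In the settings studied here, sufficiently small weights lose both.

Our proofs concern gradient flow in linear networks. The multi-output results keep the width and the number of outputs fixed as $N\to\infty$. They do not cover independent Gaussian hidden layers, which couple the outputs. We also do not claim that $4/3$ is the best constant.

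## Appendix A. Distance to the ridge filter

Here we prove (9). Put $x=\lambda/\gamma$ and $v=(1+x)(1-\lambda g)$. Direct substitution gives

$$(g-R_\gamma)^2+\frac{g(1-\lambda g)}{8\gamma}=\frac{\gamma F(x,v)}{\lambda(\lambda+\gamma)^2},\qquad F(x,v)=\frac{(1-v)^2}x+\frac{v(1+x-v)}8.$$

Because $q\ge0$, it suffices to show that $F\le1/3$.

Let $\tau=\log(10)/(3\gamma)$, so that $g=S_\tau=3/(10\gamma)$ at $x=3$. The filter $g$ is decreasing, and $g-S_\tau$ has the sign of $x-3$. Hence $g$ lies between $S_\tau$ and $3/(10\gamma)$. Equivalently, $v$ lies between

$$v_0(x)=(1+x)10^{-x/3}\qquad\text{and}\qquad v_1(x)=(1+x)(1-3x/10),$$

with $v\le v_0$ for $x\ge3$.

For $x\le8$, the function $F$ is convex in each variable separately, so we check the two endpoints. At $v_1$,

$$800F(x,v_1)=241-(3x^2-14x+14)^2-5(x-3)^2<800/3.$$

At $v_0$, first consider $x\le1$. There $v_0$ is concave, with $v_0(0)=1$, $v_0'(0)<1/4$ and $v_0'(1)>-1/4$. Thus $|1-v_0|\le x/4$, and $F\le x/16+(1+x)^2/32\le3/16$.

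On $[1,6]$ the function $v_0$ decreases, and its graph lies in the following rectangles. On each, $F$ is largest at a corner.

| $x$ | $v$ | bound on $F$ |
|---|---|---|
| $[1,2]$ | $[0.64,1]$ | $0.254$ |
| $[2,3]$ | $[0.4,0.65]$ | $0.314$ |
| $[3,4]$ | $[0.2,0.4]$ | $0.320$ |
| $[4,6]$ | $[0,0.24]$ | $0.300$ |

For any $x\ge6$ and $0\le v\le v_0$, we have $(1+x)v\le0.49$, so $F\le1/6+0.49/8<1/3$. The only remaining case is $x>8$ and $v<0$. There $F\le[(1-v)^2+v(9-v)]/8=(1+7v)/8<1/3$.

## Appendix B. The high-dimensional limit

**Bounded times.** In the eigenbasis of $A$, row $k$ of $B$ has coordinates $\lambda_i\bar w_{ki}+\sigma\sqrt{\lambda_i/N}\,n_{ki}$, with independent standard Gaussians $n_{ki}$. For continuous $\phi$, it follows that in probability

$$B\phi(A)B^T\to\mathrm{diag}\Big(\int\phi\,d\mu_k\Big),\qquad B\phi(A)\bar W^T\to\mathrm{diag}\Big(\sigma_k^2\int\lambda\phi\,d\rho\Big),$$

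and $\bar W\bar W^T\to\mathrm{diag}(\sigma_k^2)$. Indeed, given $X$ the means converge and the variances are $O(1/N)$. A finite net makes the convergence uniform over compact subsets of $C[0,\Lambda+1]$.

Rotate the hidden layers so that $W_2(0),\dots,W_D(0)$ are diagonal. Define approximate weights $\tilde W_l$ as follows:

- For $k\le K$, row $k$ of $\tilde W_1$ is row $k$ of $B$ times $f_k(t,A)$.
- For $l\ge2$ and $k\le K$, entry $(k,k)$ of $\tilde W_l$ is $d_{lk}=(d_{lk}(0)^2+r_k^2)^{1/2}$.
- All other entries keep their initial values.

Then $u_k=\prod_ld_{lk}$, and (1) holds exactly for $l=1$. The entries of $(B-\tilde WA)\tilde W_1^T$ tend to $q_k/u_k$ on the diagonal and to zero elsewhere. Since $\dot d_{lk}=q_k/d_{lk}$, equation (1) for $l\ge2$ holds up to an error that vanishes uniformly on any interval $[0,t_0]$.

On a Frobenius ball, the right side of (1) is Lipschitz, with a constant depending only on the radius, $D$, $\|A\|_{\rm op}$ and $\|B\|_F$. Gronwall's inequality therefore gives $\|W_l-\tilde W_l\|_F\to0$. Hence $E(t)\to\sum_k\mathcal E_k(t)$ uniformly on $[0,t_0]$.

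**Late times.** Let $\hat W=BA^+$. The excess training error $L(t)=\|(W-\hat W)A^{1/2}\|_F^2$ is nonincreasing. The same variance calculation, applied to the $\min(N,P)$ nonzero eigenvalues, gives $L(t_0)\to\sum_k\ell_k(t_0)$. By (7), this limit is arbitrarily small for large $t_0$.

Suppose $\alpha\ne1$. The rows of $W$ stay in the range of $A$, so

$$\sup_{t\ge t_0}\|W(t)-\hat W\|_F^2\le\frac{L(t_0)}{\lambda_--o(1)}.$$

Times after $t_0$ thus change $\inf_t\sqrt E$ by an arbitrarily small amount.

Suppose $\alpha=1$, and let $\Pi$ project onto eigenvalues at least $\eta$. For $t\ge t_0$,

$$\sqrt{E(t)}\ge\|(\hat W-\bar W)\Pi\|_F-\sqrt{L(t_0)/\eta}.$$

The square of the first term tends to $K\sigma^2\int_\eta^4d\rho/\lambda$, which diverges as $\eta\to0$. Choosing $\eta$ and then $t_0$ makes $E$ as large as we wish on all of $[t_0,\infty)$. This proves (12) in both cases.

## Appendix C. Orthogonal initialization of every layer

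By rotation invariance of the data, $O_1\phi(A)O_1^T\to I\int\phi\,d\rho$. The products $O_1\phi(A)B^T$ and $O_1\phi(A)\bar W^T$ tend to zero. The bounded-time argument of Appendix B therefore applies once we add $\delta o_ke^{-\theta_kA}$ to row $k\le K$ of $\tilde W_1$, where $o_k$ is row $k$ of $O_1$.

Drop the index $k$. The limiting state is $z=(f,\delta e^{-\lambda\theta})\in L^2(\mu)\oplus L^2(\rho)$. With $b=(1,0)$ and $w=uz$, it obeys

$$\dot z=u(b-\lambda w),\qquad u=\|z\|^{D-1},\qquad e^{-D\Lambda\theta}U(r)\le u\le U(r).$$

The excess training error is now $\ell(w)=\ell_0-2\langle b,w\rangle+\langle w,\lambda w\rangle$, where $\ell_0=\int d\mu/\lambda$. It is nonincreasing.

The error (11) gains a nonnegative term of at most $\delta^2u^2$. As in Section 3.4, $u\le\max(1,2\|g\|)$ for $\delta\le1/2$. This term therefore vanishes as $\delta\to0$ whenever $\|g\|$ stays bounded.

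We now verify (16). Its first half used only $\dot r\le sU(r)$ and $\|g\|\le rU(r)$, which still hold.

For the second half, fix a small $a$, and let $t_*$ be the first time at which $\theta=a$ or $\|g\|=a$. Until then $r\le1$ and

$$\dot r\ge e^{-D\Lambda a}(se^{-\Lambda a}-\Lambda a)\,U(r),$$

so $t_*\le(1+O(a))T/s$. Since $r$ increases up to $t_*$, the kernel in (5) is at least $e^{-D\Lambda a}$. Hence $a\min(1,s/2)\le\|g(t_*)\|\le a$. For small $\delta$ it follows that, at $t_*$,

$$\ell-\ell_0\le-2se^{-\Lambda a}\|g\|+\Lambda\big(\|g\|^2+\delta^2u^2\big)\le-c(a)<0.$$

At all later times $2s\|w\|\ge c(a)$. Thus $u=\|w\|^{1-1/D}$ is bounded below independently of $\delta$.

We finish with the mirror-flow structure of the dynamics (cf. Azulay et al., 2021). For a fixed vector $v$, put $J=\|z\|^{D+1}/(D+1)-\langle v,z\rangle$. Convexity of $\ell$ gives

$$\dot J=u\langle w-v,b-\lambda w\rangle\le\tfrac u2\big(\ell(v)-\ell(w)\big).$$

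Uniformly in $\delta\le1$, $J$ is bounded below and $J(0)$ is bounded above. Since $\ell(w)$ is nonincreasing,

$$\big(\ell(w(t))-\ell(v)\big)\int_0^tu\,dt'\le C_v.$$

Given $c'>1$, choose $a$ so that $c'T/s-t_*\to\infty$. The integral then diverges uniformly for $t\ge c'T/s$. As $\inf_v\ell(v)=0$, this proves (16), and so (19) holds for the limiting system. It also shows that $\ell\to0$ as $t\to\infty$ for each small $\delta$.

It remains to bound $E$ from below at late times for finite $N$. For $\alpha\ge1$, Appendix B applies unchanged. For $\alpha<1$, it applies on the range of $A$. On the kernel of $A$, the layer $W_1$ never changes, so the rows of $W$ lie in a fixed subspace of dimension at most $H$ that is independent of $\bar W$. Their error on the kernel is thus at least $(1-\alpha)\sum_k\sigma_k^2-o(1)$, uniformly in time. For large $t_0$ we obtain $\inf_{t\ge t_0}E\ge\sum_k\mathcal E_k^{\rm late}-\eta\ge\Phi-\eta$ with probability tending to one, as required.
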